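# The Price of Robustness in Mediation Analysis with Random External Total Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An external estimate of the total effect sharpens estimation of natural direct and indirect effects, but introduces bias when the internal and external total effects differ. Boss et al. (2023) address this by treating the internal total effect as random. We determine how much robustness that idea can deliver. The total effects of the internal study and $K$ external studies are independent draws from an unrestricted distribution, over which risk and coverage are averaged. Estimates are normal with known standard errors and correlation, and procedures are translation equivariant.

Suppose that the external studies are equally sized and no smaller than the internal study, and that the ratio $n_E/n$ of total external to internal sample size diverges. We show that the least worst-case inflation of the reducible risk that is compatible with full efficiency when the studies agree is asymptotically
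$$\max\{1,\,2c_K\log(n_E/n)\},\qquad c_K=\max_{0\le p\le1}\{p^K(1-p)+p(1-p)^K\}.$$
Consequently, $(2/e)\log(n_E/n)$ studies is the sharp threshold for a fully efficient estimator that is never worse than the internal analysis. For fixed $K\ge2$ and increasingly precise external studies, valid 95% intervals attain the fully efficient length if and only if $K\ge19$. They attain its order, as the possible gain diverges, if and only if $K\ge7$.

For the direct effect, a corresponding risk law holds in the Gaussian linear mediation model with $o(n)$ mediators and covariates, where only the standard errors of the total effects are known. It is uniform over the parameters, including the point where both mediation paths vanish.

## 1. Introduction

Mediation analysis splits the total effect (TE) of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE). Mediators are expensive to measure, so they are usually available in a small internal study, while the TE has already been estimated in a much larger literature. Boss et al. (2023) showed that constraining the internal TE to equal an external estimate can greatly reduce the variance of the NDE and NIE estimators. For the NDE, the gain is unbounded as mediation becomes weak.

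This hard constraint is biased if the external information is incongenial, that is, if the two TEs differ. Boss et al. therefore proposed a soft constraint, which treats the internal TE as a normal random effect with an estimated variance. The aim is to be as efficient as the hard constraint when the studies agree and no worse than the internal analysis otherwise. This paper determines when that aim can be met. Their application to phthalates and gestational age points to the relevant quantity. Its external estimate pools 15 studies, and the answer turns out to depend on the number of studies being pooled.

Related work falls into three groups. With a fixed unknown bias, efficiency at zero bias must be paid for elsewhere (Hodges and Lehmann, 1952; Bickel, 1983; Armstrong, Kline, and Sun, 2024), and the price is logarithmic in the gain (Brown and Low, 1996). A 95% interval can then be shortened by at most about 15% on average (Pratt, 1961). With several random effects, Stein shrinkage gives a gain at no cost in average risk (James and Stein, 1961; Lindley, 1962; Morris, 1983). Applied to estimates brought to a common variance, however, it leaves a fraction $3/(K+1)$ of the reducible variance, regardless of the external sample size. Finally, robust and nonparametric empirical Bayes intervals are available for many studies (Armstrong, Kolesár, and Plagborg-Møller, 2022; Xie, 2026), and conformal methods predict the effect in a new study (Kaul and Gordon, 2024). To our knowledge, this literature does not determine the number of studies needed for full efficiency, or the price of having fewer.

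We obtain four results, under the assumptions of Section 2. First, we find the leading constant in the trade-off between efficiency and worst-case risk, for fixed and for growing $K$. Second, we show that the price is exactly zero beyond $(2/e)\log(n_E/n)$ equally sized studies. One estimator then also matches the ideally tuned soft constraint, uniformly over normal heterogeneity. Third, we find two thresholds in $K$ for confidence intervals, together with the optimal limiting lengths. Fourth, we carry the risk law for the NDE over to the linear mediation model with unknown parameters.

Several ingredients are classical: the change of measure in the lower bound, preliminary testing, Stein's risk identity, and Pratt's bound on expected length. The gap of a factor $e$ between independence and exchangeability also occurs in prediction (Vovk, 2025), and the maximization defining $c_K$ is related to the inducibility of stars (Brown and Sidorenko, 1994).

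Section 2 states the model and the estimator. Section 3 gives the results, Section 4 evaluates the constants, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Methods

### 2.1 Notation and Model Specifications

The linear mediation model has $n$ observations, $p_m\ge1$ mediators and $p_c$ covariates:
$$
\begin{aligned}
Y_i\mid \boldsymbol M_i,A_i,\boldsymbol C_i&\sim N(\boldsymbol M_i^\top\boldsymbol\beta_m+A_i\beta_a+\boldsymbol C_i^\top\boldsymbol\beta_c,\ \sigma_e^2),\\
\boldsymbol M_i\mid A_i,\boldsymbol C_i&\sim N(A_i\boldsymbol\alpha_a+\boldsymbol\alpha_c\boldsymbol C_i,\ \boldsymbol\Sigma_m).
\end{aligned}\tag{1}
$$
Under the usual identification assumptions, $\mathrm{NDE}=\beta_a$, $\mathrm{NIE}=\boldsymbol\alpha_a^\top\boldsymbol\beta_m$, and the TE is their sum. Put $\sigma_t^2=\sigma_e^2+\boldsymbol\beta_m^\top\boldsymbol\Sigma_m\boldsymbol\beta_m$ and $R^2=1-\sigma_e^2/\sigma_t^2$.

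We first work with the normal limit of the estimators. Let $\psi$ be the internal NDE or NIE, in units of the standard error of its unconstrained estimator $\hat\psi^U$. Let $\theta_0$ be the internal TE and $\theta_1,\dots,\theta_K$ the external TEs, in units of the standard error of the internal TE estimator. We observe
$$
X_0=\theta_0+Z_0,\qquad X_k=\theta_k+\sigma_kZ_k\quad(1\le k\le K),\qquad \hat\psi^U=\psi+\rho Z_0+\omega Z'.\tag{2}
$$
Here $\omega^2=1-\rho^2$, the $Z$'s are independent standard normal variables, and $\rho\in(0,1]$ and $0<\sigma_1\le\dots\le\sigma_K=\bar\sigma$ are known. Theorem 1 of Boss et al. (2023) gives
$$
\rho^2_{\rm NDE}=\frac{1-R^2}{1+\Delta},\qquad \rho^2_{\rm NIE}=\frac{R^4}{R^2+(1-R^2)\Delta},\qquad \Delta=\mathrm{Var}(A_i\mid \boldsymbol C_i)\,\boldsymbol\alpha_a^\top\boldsymbol\Sigma_m^{-1}\boldsymbol\alpha_a .
$$
Let $v=(\sum_k\sigma_k^{-2})^{-1}$ be the sampling variance of the precision-weighted external mean $\bar X$. When the per-subject variances agree, $v=n/n_E$. In general, $n_E/n$ stands for $1/v$.

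In place of transportability, we assume that
$$
\theta_0,\theta_1,\dots,\theta_K\ \text{ are independent draws from an unknown distribution } G,\tag{3}
$$
independently of the sampling errors. No shape or moment condition is placed on $G$. The studies are *congenial* when $G$ is a point mass.

### 2.2 Efficiency and Robustness Criteria

An estimator is translation equivariant if it adds to $\hat\psi^U$ a possibly randomized function of the differences among $X_0,\dots,X_K$. It can then be written as $\hat\psi=\hat\psi^U+\rho\{\delta(X)-X_0\}$, where $\delta(X+t\boldsymbol 1)=\delta(X)+t$. We call $\delta$ a *rule*. Since $\hat\psi-\psi=\rho(\delta-\theta_0)+\omega Z'$,
$$
E(\hat\psi-\psi)^2=\omega^2+\rho^2\,r(\delta,G),\qquad r(\delta,G)=E\{\delta(X)-\theta_0\}^2.\tag{4}
$$
Thus $r$ measures the reducible part of the risk, for the NDE and NIE alike. Write $r_0(\delta)$ for its value under congeniality, and let $\bar r(\delta)=\sup_G r(\delta,G)$. A rule is *fully efficient* if $r_0\le\{1+o(1)\}v$. It is *safe* if $\bar r\le1$.

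The unconstrained estimator has $\delta=X_0$ and $r\equiv1$. The hard constraint has $\delta=\bar X$, with $r_0=v$ and $\bar r=\infty$. The empirical Bayes soft constraint corresponds to $\delta=\bar X+(1-D^{-2})_+D$ with $D=X_0-\bar X$. As $v\to0$, its $r_0$ tends to $4\{\phi(1)-\Phi(-1)\}\approx0.33$, so it forgoes a third of the possible gain.

### 2.3 A Robust Pooling Estimator

Let $S(y)$ be the sum of squared deviations of the entries of $y$ from their mean. Given a target risk $\varepsilon\in[v,1)$, put
$$
\ell=\log(1/\varepsilon),\qquad \lambda=\sqrt{2\ell}+2,\qquad a=\frac{\bar\sigma^2\ell}{K+\ell},
$$
$$
\eta=\max\{a^{1/4},(K+\ell)^{-1/8}\},\qquad B=\eta\,(K+\ell).
$$
Let $L=\lfloor K^{1/4}\rfloor$ if $K\ge\max(81,\sqrt\ell)$, and $L=0$ otherwise. Put $J=K-L$. Assume $\bar\sigma\le1$, and let $\xi_1,\dots,\xi_K$ be auxiliary independent standard normal variables. The rule $\delta_\varepsilon$ has three steps.

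1. **Test the first $J$ external studies for agreement.** With $X_k^*=X_k+(\bar\sigma^2-\sigma_k^2)^{1/2}\xi_k$, define
$$T=\{S(X_1^*,\dots,X_J^*)\le\bar\sigma^2(J-1)+B\}.$$
2. **If they agree, pool unless the internal study is far away.** Let $\bar X_J$ be their precision-weighted mean. On $T$, report $\bar X_J$ if $|X_0-\bar X_J|\le\lambda$, and $X_0$ otherwise.
3. **If they disagree, shrink using the $L$ remaining studies.** Let $\tilde X$ consist of $X_0$ and $X_k+(1-\sigma_k^2)^{1/2}\xi_k$ for $k>J$. Outside $T$, report
$$\delta^{\rm JS}=X_0-(L-2)\{X_0-\mathrm{mean}(\tilde X)\}/S(\tilde X),$$
with $\delta^{\rm JS}=X_0$ if $L=0$.

Averaging over the $\xi_k$ removes the randomization and cannot increase any risk.

## 3. Asymptotic Efficiency Results

Theorems 1–3 concern model (2)–(3) and equivariant procedures. Unless stated otherwise, limits are along sequences in which $K$, the $\sigma_k$ and $\varepsilon$ may all vary. We write $z(f)=\Phi^{-1}(1-f)$.

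### 3.1 The Price of Efficiency

For $f_0,f_1\ge0$, and with $q=1-p$, define
$$
F_K(f_0,f_1)=\max_{0\le p\le1}\big\{(p^{K+1}+q^{K+1})f_0+(p^Kq+pq^K)f_1\big\},\qquad c_K=F_K(0,1).
$$
Restricting to $p\ge1/2$ shows that $0\le c_K-K^K/(K+1)^{K+1}\le2^{-K-1}$. Hence $Kc_K\to1/e$.

**Theorem 1.** *Let $\varepsilon\to0$ and $\ell=\log(1/\varepsilon)$.*

*(a) Every sequence of rules with $r_0(\delta)=O(\varepsilon)$ satisfies*
$$\bar r(\delta)\ge\{1-o(1)\}\max\{1,2c_K\ell\}.$$

*(b) Suppose that*
$$v\le\varepsilon,\qquad \bar\sigma\le1,\qquad \bar\sigma^2\ell/(K+\ell)\to0.\tag{5}$$
*Then $r_0(\delta_\varepsilon)\le v+o(\varepsilon)$ and $\bar r(\delta_\varepsilon)\le\{1+o(1)\}\max\{1,2c_K\ell\}$.*

*(c) If (5) holds and $\limsup 2c_K\ell<1$, then from some point of the sequence onwards $r(\delta_\varepsilon,G)\le1$ for every $G$.*

*Proof.* See Appendix B.

The last condition in (5) holds for any configuration of study sizes if $\bar\sigma\to0$. For equal sizes it follows from the first two conditions. Indeed, $\ell\le\log(K/\bar\sigma^2)$ then gives $a\le\min\{\bar\sigma^2,(1+\log K)/K\}$, which tends to zero with $v=\bar\sigma^2/K$.

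The factor $2\ell$ is the squared bias that an efficient rule must fail to detect. The factor $c_K$ is the largest probability, under a two-point distribution, that the external studies all agree and the internal study differs from them. A single external study has $c_1=1/2$, so full efficiency then costs a factor of $\log(n_E/n)$.

### 3.2 Full Efficiency at No Cost

Suppose that $\sigma_k=\sigma$ for all $k$. If $G=N(\mu,\tau^2)$ with $\tau$ known, the ideally tuned soft constraint is $\bar X+u(X_0-\bar X)/(1+u)$. Its risk is
$$
r^{\rm or}(\tau)=\frac{u}{1+u},\qquad u=\tau^2+\frac{\sigma^2+\tau^2}{K}.
$$

**Theorem 2.** *Suppose that $\sigma_k=\sigma\le1$ and $v\to0$.*

*(a) If $\liminf K/\log(1/v)>2/e$, then $\delta_v$ is eventually safe, and*
$$\limsup\ \sup_{\mu\in\mathbb R,\ \tau\ge0}\ \frac{r\{\delta_v,N(\mu,\tau^2)\}}{r^{\rm or}(\tau)}\le1 .$$
*In particular, $\delta_v$ is fully efficient.*

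*(b) If $\limsup K/\log(1/v)<2/e$, then $r_0(\delta)/v\to\infty$ for every sequence of safe rules.*

*(c) If $K\to\infty$, the infimum $r^*$ of $r_0$ over safe rules satisfies*
$$\log(1/r^*)=\{1+o(1)\}\min\{\log(1/v),\ eK/2\}.$$

*Proof.* See Appendix B.

On the logarithmic scale, the external sample size that can safely be used is therefore $\min\{n_E,\,n\,e^{eK/2}\}$. Beyond that size, more subjects do not improve the exponent, whereas more studies do.

### 3.3 Confidence Intervals

An equivariant confidence set is $\hat\psi^U$ plus a possibly randomized measurable set that depends on the differences among the $X_k$. It is *honest* if it covers $\psi$ with probability at least $1-\alpha$ under every $G$. Consider the infimum, over honest sets, of the expected length under congeniality, and let $\Lambda$ be its limit as $\bar\sigma\to0$.

The unconstrained interval has length $2z(\alpha/2)$. The hard constraint interval, which is not honest, has limiting length $2\omega z(\alpha/2)$.

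When $c_K<\alpha$, let $\alpha_K\in(0,\alpha]$ be the solution of $F_K(\alpha_K,1)=\alpha$. Define
$$\Pi(f)=2\big[(1-f)\,z(f)+\phi\{z(f)\}\big],\qquad \Pi(1)=0.$$

**Theorem 3.** *Fix $K\ge2$, $\alpha\in(0,1)$ and $\rho\in(0,1)$. The limit $\Lambda$ exists and is at least $2\omega z(\alpha/2)$.*

*(a) $\Lambda=2\omega z(\alpha/2)$ if and only if $K+1\ge1/\alpha$.*

*(b) If $c_K<\alpha$, then $\Lambda\le2\omega z(\alpha_K/2)$, and $\Lambda/\{2\omega z(\alpha_K/2)\}\to1$ as $\rho\to1$.*

*(c) If $c_K\ge\alpha$, then $\Lambda\ge\rho\,\Pi(\alpha/c_K)$, and $\Lambda\to\Pi(\alpha/c_K)$ as $\rho\to1$.*

*Proof.* See Appendix B.

At the 95% level, $c_6>0.05>c_7$. With at most six studies, the length stays of the same order as the unconstrained length, however large the possible gain. From seven studies it has the order of the hard constraint length, and from nineteen it equals that length. The last threshold is also the sample size needed for a bounded nonrandomized conformal prediction interval.

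The procedures that approach the bounds in (a) and (b) are simple. They report a widened hard constraint interval when the external studies agree, and an unconstrained interval with a smaller error rate $\gamma$ otherwise. If $K+1>1/\alpha$, one can take $\gamma=\alpha-(1-\alpha)/K$ and an arbitrarily small widening.

### 3.4 The Linear Model, Including $\boldsymbol\alpha_a=\boldsymbol\beta_m=\boldsymbol0$

The gain for the NDE is largest near $\boldsymbol\alpha_a=\boldsymbol\beta_m=\boldsymbol0$, where the NIE estimator has a non-normal limit (Boss et al., 2023, Theorem 3). We therefore treat model (1) directly.

Condition on a full-rank design, with the exposure residualized on the covariates, and let $N_a=\sum_iA_i^2$. Assume that $s^2=\sigma_t^2/N_a$ is known, as is customary for sampling variances in meta-analysis. The parameters are otherwise unknown. As in the soft constraint model, the TE $s\theta_0$ varies through $\beta_a$. Let $sX_0$ be the least squares estimator of the TE, and let the external estimates and the TEs follow (2)–(3).

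Let $\hat\beta_a$ be the least squares estimator of the NDE. Let RSS be the residual sum of squares of the outcome model, which has $d=n-p_c-p_m-1\ge2$ degrees of freedom. Define
$$
\widehat{\rm NDE}(\delta)=\hat\beta_a+\frac{\rm RSS}{(d+2)\sigma_t^2}\,s\,\{\delta(X)-X_0\}.
$$
Appendix B proves the exact identity
$$
\mathrm{MSE}\{\widehat{\rm NDE}(\delta)\}=\underbrace{\frac{\sigma_e^2}{N_a}+\frac{\sigma_e^2(\boldsymbol\alpha_a^\top\boldsymbol\Sigma_m^{-1}\boldsymbol\alpha_a+p_m/N_a)}{d-1}}_{\mathrm{MSE}(\hat\beta_a)}-\frac{d}{d+2}(1-R^2)^2s^2\{1-r(\delta,G)\}.\tag{6}
$$
Let $\mathrm{MSE}^H$ be its congenial value for the hard constraint $\delta=\bar X$. To first order, this is the variance in Theorem 2 of Boss et al.

**Theorem 4.** *Suppose that $\sigma_k=\sigma\le1$, $v\to0$ and $(p_m+p_c)/n\to0$. Put $\Gamma=\min(1/v,\,n/p_m)$ and $Q=\max\{1,2c_K\log\Gamma\}$.*

*(a) Uniformly over the parameters of (1), $\widehat{\rm NDE}(\delta_{1/\Gamma})$ has mean squared error at most $\{1+o(1)\}\mathrm{MSE}^H$ under congeniality, and at most $\{1+o(1)\}\,Q\,\mathrm{MSE}(\hat\beta_a)$ under every $G$. If $\limsup2c_K\log\Gamma<1$, then eventually its mean squared error is at most $\mathrm{MSE}(\hat\beta_a)$ for all parameters and all $G$.*

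*(b) Take $\boldsymbol\alpha_a=\boldsymbol\beta_m=\boldsymbol0$. Suppose that an estimator, equivariant or not, has congenial mean squared error $O(\mathrm{MSE}^H)$ uniformly in the common TE. Then its worst-case mean squared error over $G$ is at least $\{1-o(1)\}\,Q\,\mathrm{MSE}(\hat\beta_a)$.*

*Proof.* See Appendix B.

For example, with fixed $p_m$ and $n_E\ge n^2$, the hard constraint estimates the NDE at rate $1/n$ at the null point. The threshold for keeping that rate safely is $(2/e)\log n$ external studies.

## 4. Numerical Illustration

The table evaluates the formulas of Theorem 3 at $\alpha=0.05$, in the limit $\rho\to1$.

| $K$ | $c_K$ | Shortest honest length under congeniality |
|---|---|---|
| 2 | 0.2500 | 0.49 × unconstrained |
| 3 | 0.1250 | 0.27 × unconstrained |
| 4 | 0.0833 | 0.15 × unconstrained |
| 6 | 0.0567 | 0.03 × unconstrained |
| 7 | 0.0491 | 1.53 × hard constraint |
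| 10 | 0.0350 | 1.08 × hard constraint |
| 15 | 0.0237 | 1.01 × hard constraint |
| 19 | 0.0189 | 1.00 × hard constraint |

The last four entries are upper bounds for every $\rho$. Fifteen very precise studies thus permit an honest interval within 1% of the hard constraint length. The 15 studies in the phthalate application are on average smaller than the internal study, so this limit is not a result about those data.

## 5. Discussion

Under independent random total effects, one constant $c_K$ governs both the price of efficient estimation and the onset of short honest intervals. Logarithmically many external studies remove the price for estimation altogether. The procedures use the separate study estimates, which is a reason for pooled analyses to report them.

The guarantees average over the draw of the internal TE. This is unavoidable, because the proof of Theorem 1(a) exhibits fixed TEs at which an efficient rule has risk at least $\{2-o(1)\}\ell$. Independence also matters. Under exchangeability alone, a single outlier placed at random gives the same lower bound with $1/(K+1)$ in place of $c_K$, which is larger by a factor approaching $e$.

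The results are asymptotic and assume known standard errors for the TE estimates. The tuning of $\delta_\varepsilon$ was chosen for the proofs and is not optimized for small $K$. For the NIE, our results concern the normal model (2). Theorem 1(b) does not cover a literature in which one very large study is accompanied by $O(\ell)$ studies comparable in size to the internal one.

## Appendix A: Auxiliary Results

**Lemma 1.** *Assume (3).*

*(a) Let $K\ge2$, $0\le f_0\le f_1$ and $0\le t<w$. Let $E_t$ be the event that $\theta_1,\dots,\theta_K$ have range at most $t$. Then*
$$E\big[1_{E_t}\big(f_0\,1\{|\theta_0-\theta_1|\le w\}+f_1\,1\{|\theta_0-\theta_1|>w\}\big)\big]\le\frac{F_K(f_0,f_1)}{1-t/w}.$$

*(b) For $w>0$, $E\big[|\theta_0-\theta_1|\,1\{|\theta_0-\theta_1|\le w\}\big]\le w/2$.*

*(c) $F_K$ is continuous, is strictly increasing in $f_0$, and satisfies $F_K(f_0,f_1)\ge f_0$. For $K\ge2$, equality holds if and only if $f_1\le(K+1)f_0$.*

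*Proof.* (a) Partition the line into half-open cells of length $w$, with an independent uniform shift. Let $U=0$ if $\theta_1,\dots,\theta_K$ are not in a single cell. Otherwise let $U=f_0$ or $U=f_1$ according as $\theta_0$ is or is not in that cell.

Given the $\theta_k$, on $E_t$ the external effects share a cell with probability at least $1-t/w$. If also $|\theta_0-\theta_1|>w$, then $\theta_0$ lies outside that cell. Since $f_0\le f_1$, the left side is at most $EU/(1-t/w)$.

Given the shift, let $p_j$ be the masses of the cells under $G$. The conditional mean of $U$ is $\sum_jp_j\,\zeta(p_j)$, where $\zeta(p)=p^Kf_0+p^{K-1}(1-p)f_1$ is nondecreasing on $[0,1/2]$. If all $p_j\le1/2$, the sum is at most $\zeta(1/2)$. If some $p_j=p>1/2$, all other masses are at most $1-p$, and the sum is at most $p\zeta(p)+(1-p)\zeta(1-p)$. Both bounds are at most $F_K(f_0,f_1)$.

(b) Colour the same cells alternately with two colours. Points at distance $y\le w$ receive different colours with probability $y/w$. Given the shift, two independent draws from $G$ have different colours with probability at most $1/2$.

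(c) Continuity is clear, the coefficient of $f_0$ is at least $2^{-K}$, and $p=1$ gives the value $f_0$. If $f_1\le(K+1)f_0$, the maximand is at most $f_0\{P(V\ge K)+P(V\le1)\}\le f_0$, where $V\sim\mathrm{Bin}(K+1,p)$. Otherwise, its expansion $f_0+\{f_1-(K+1)f_0\}q+O(q^2)$ exceeds $f_0$ for small $q$. ∎

We use two tail bounds that follow from Lemma 8.1 of Birgé (2001). For $y>0$ and noncentrality $\nu\ge0$,
$$
P(\chi_k^2\ge k+y)\le e^{-y^2/\{4(k+y)\}},\qquad P\{\chi_k^2(\nu)\le k+\nu-y\}\le e^{-y^2/\{4(k+2\nu)\}}.\tag{7}
$$

**Lemma 2.** *Let $Y\sim N(\vartheta,\bar\sigma^2I_j)$ with $2\le j\le K$. For $b>0$, put $x(b)=b^2/\{4\bar\sigma^2(K\bar\sigma^2+4b)\}$. The event $\{S(Y)\le\bar\sigma^2(j-1)+b\}$ has probability at least $1-e^{-x(b)}$ if $S(\vartheta)=0$, and at most $e^{-x(b)}$ if $S(\vartheta)\ge2b$.*

*Proof.* We have $S(Y)/\bar\sigma^2\sim\chi^2_{j-1}(\nu)$ with $\nu=S(\vartheta)/\bar\sigma^2$. Apply (7) with $y=b/\bar\sigma^2$ in the first case and $y=\nu/2$ in the second. The second exponent, $\nu^2/\{16(j-1+2\nu)\}$, is increasing in $\nu$, so it can be evaluated at $\nu=2b/\bar\sigma^2$. ∎

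Given $b=\theta_0-\bar X_J$, the risk of Step 2 is
$$h(b)=b^2P(|b+Z_0|\le\lambda)+E\big[Z_0^2\,1\{|b+Z_0|>\lambda\}\big].$$

**Lemma 3.** *As $\varepsilon\to0$, uniformly in $b$,*
$$
h(b)\le(\lambda+1)^2,\qquad h(b)\le b^2+1\{|b|>1\}+o(\varepsilon),\qquad h(b)\le b^2\,1\{|b|\le\lambda+\sqrt\lambda\}+O(1).
$$

*Proof.* The error of Step 2 is at most $\lambda+|Z_0|$ in absolute value, which gives the first bound. The second term of $h$ never exceeds 1. For $|b|\le1$ it is at most
$$E[Z_0^2\,1\{|Z_0|>\lambda-1\}]\le2\lambda\phi(\lambda-1)\le\lambda\,\varepsilon\, e^{-\sqrt{2\ell}}=o(\varepsilon).$$
This gives the second bound. The third follows from $\sup_{y\ge\sqrt\lambda}(\lambda+y)^2\Phi(-y)\to0$. ∎

**Lemma 4.** *Let $L\ge3$, $g(G)=1-r(\delta^{\rm JS},G)$ and $k_L=(L-2)^2/\{L(L+1)\}$. Let $\vartheta$ consist of $L+1$ independent draws from $G$, and put $D(G)=E\min\{(\theta_0-\theta_1)^2,L(L+1)\}$. Then*
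$$
g(G)\ge k_L\,E\frac{L}{L+S(\vartheta)}\ge k_L\{1-D(G)/2\}.
$$
*If $G=N(\mu,\tau^2)$, then $r(\delta^{\rm JS},G)=\{\tau^2+3/(L+1)\}/(1+\tau^2)$.*

*Proof.* Given its means, $\tilde X$ is normal with identity covariance. Apply the shrinkage of Step 3 to all $L+1$ coordinates. By the James–Stein identity on the $L$-dimensional space of contrasts, the total conditional risk is $L+1-(L-2)^2E\{1/S(\tilde X)\mid\vartheta\}$. Under (3) the coordinates have equal risks, so
$$g(G)=\frac{(L-2)^2}{L+1}\,E\{1/S(\tilde X)\}.$$
Jensen's inequality and $E\{S(\tilde X)\mid\vartheta\}=L+S(\vartheta)$ give the first bound. For the second, use $S(\vartheta)=(L+1)^{-1}\sum_{i<j}(\vartheta_i-\vartheta_j)^2$ to obtain
$$
\frac{S(\vartheta)}{L+S(\vartheta)}\le\min\Big\{\frac{S(\vartheta)}L,1\Big\}\le\frac{1}{L(L+1)}\sum_{i<j}\min\{(\vartheta_i-\vartheta_j)^2,L(L+1)\}.
$$
The right side has mean $D(G)/2$. For normal $G$, use $S(\tilde X)\sim(1+\tau^2)\chi_L^2$. ∎

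## Appendix B: Proofs of the Theorems

### Proof of Theorem 1

**Lower bound.** Under $G=N(0,\tau^2)$, every estimator has risk at least the Bayes risk $\tau^2/(1+\tau^2)$. Hence $\bar r\ge1$.

Suppose that the risk is at most $\varepsilon'=O(\varepsilon)$ whenever all TEs equal a common value $\mu$. Then $P(|\delta-\mu|>1)\le\varepsilon'$. Now move $\theta_0$ alone to $\mu\pm b$, with $b\ge1$. This shifts only the mean of $X_0$. By the Neyman–Pearson lemma, $P(|\delta-\mu|\le1)\ge\Phi\{z(\varepsilon')-b\}$ after the move, so the risk there is at least $(b-1)^2\Phi\{z(\varepsilon')-b\}$.

Let $G$ put mass $p$ at $0$ and mass $q$ at $b$. Such configurations then have probability $p^Kq+pq^K$. Therefore
$$\bar r(\delta)\ge c_K\,(b-1)^2\,\Phi\{z(\varepsilon')-b\}.$$
Take $b=z(\varepsilon')-\sqrt{z(\varepsilon')}$ and use $z(\varepsilon')^2\sim2\ell$. This proves (a). The argument allows randomization and does not use equivariance.

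**Risk decomposition.** Assume (5). All remainders below are uniform in $G$. We have $\eta\to0$, $L/K\to0$ and $c_J/c_K\to1$. The sampling variance of $\bar X_J$ is $v_J\le vK/J$, because the $J$ most precise studies are used. Moreover,
$$x(B)\ge\frac{\eta^2\ell}{20a}\ge\frac{\ell}{20\sqrt a},$$
so $e^{-x(B)}=o(\varepsilon)$.

The event $T$ is independent of $(\delta^{\rm JS},\theta_0)$, and $Z_0$ is independent of $(T,\bar X_J,\theta_0)$. With $g(G)=0$ when $L=0$, it follows that
$$
r(\delta_\varepsilon,G)=P(T^c)\{1-g(G)\}+W(G),\qquad W(G)=E[1_T\,h(\theta_0-\bar X_J)].\tag{8}
$$
Under congeniality, Lemmas 2 and 3 give $r_0\le e^{-x(B)}+v_J+3v_J^2+o(\varepsilon)\le v+o(\varepsilon)$.

**The cost of pooling.** We claim that
$$
W(G)\le\{1+o(1)\}\,2c_K\ell+o(1).\tag{9}
$$

First let $K=1$, and put $w=\lambda+2\sqrt\lambda$. Apply the third bound of Lemma 3, distinguishing whether $|Z_1|\le\sqrt\lambda$:
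$$
W(G)\le w\,E\big[|\theta_0-\theta_1|\,1\{|\theta_0-\theta_1|\le w\}\big]+w\sqrt\lambda+w^2P(|Z_1|>\sqrt\lambda)+O(1).
$$
By Lemma 1(b), this is at most $\{1+o(1)\}\lambda^2/2=\{1+o(1)\}\,2c_1\ell$.

Now let $K\ge2$, so that $J\ge2$. Put $S_J=S(\theta_1,\dots,\theta_J)$ and $w=\eta^{-1/4}\sqrt B$. Split $W(G)$ over three events.

1. On $\{S_J>2B\}$, Lemma 2 bounds the contribution by $(\lambda+1)^2e^{-x(B)}=o(1)$.

2. On $\{S_J\le2B,\ |\theta_0-\theta_1|>w\}$, the range of $\theta_1,\dots,\theta_J$ is at most $2\sqrt B$. Lemma 1(a) with $(f_0,f_1)=(0,1)$ bounds the contribution by $(\lambda+1)^2c_J/(1-2\eta^{1/4})$.

3. On $\{S_J\le2B,\ |\theta_0-\theta_1|\le w\}$, we have
$$S(\theta_0,\dots,\theta_J)\le2B+(w+\sqrt{2B})^2\le9w^2.$$
The event $E'=\{S(\theta_0,\dots,\theta_J)\le9w^2\}$ is permutation invariant, and the average of $(\theta_i-\theta_j)^2$ over pairs is $2S(\theta_0,\dots,\theta_J)/J$. Hence $E[(\theta_0-\theta_k)^21_{E'}]\le18w^2/J$ for each $k\le J$. By convexity,
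$$E[(\theta_0-\bar X_J)^21_{E'}]\le18w^2/J+v_J.$$
Since $h(b)\le2b^2+o(\varepsilon)$ and $w^2=\sqrt\eta\,(K+\ell)$, the contribution is $o(1+\ell/K)$.

Adding the three bounds and using $c_K\ge1/\{e(K+1)\}$ proves (9).

**Paying for that cost.** By passing to subsequences, we may assume that either $\ell/K\to\infty$ or $\ell=O(K)$. In the first case $c_K\ell\to\infty$, so (8) and (9) give (b), and the hypothesis of (c) fails.

In the second case $K\to\infty$, $L=\lfloor K^{1/4}\rfloor$ eventually, $B=o(K)$ and $\lambda^2=O(K)$. Fix $\gamma>0$. If $D(G)\le\gamma$, then Lemma 4, (8) and (9) give
$$
r(\delta_\varepsilon,G)\le\gamma+2c_K\ell+o(1).\tag{10}
$$

Suppose instead that $D(G)>\gamma$. The gain $g(G)$ can now be arbitrarily small, so we must bound $P(T)$ by a multiple of it. Divide the first $J$ studies into a group of size $L+1$ and the remainder. Put $B_1=\bar\sigma^2(J-1)+B=O(K)$. Let $T_1$ and $T_2$ be the events that the $X_k^*$ in the respective groups have sum of squares at most $B_1$. These events are independent. Since $S$ cannot increase when entries are deleted, $T\subseteq T_1\cap T_2$.

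In the first group, write $X^*=\vartheta+\epsilon$, where $\epsilon$ is the normal noise. Then
$$L+S(\vartheta)\le L+2S(X^*)+2S(\epsilon)\le\{1+S(X^*)\}\{L+2S(\epsilon)\}.$$
The noise is independent of $\vartheta$ and $ES(\epsilon)\le L$. Lemma 4 therefore gives
$$
P(T_1)\le(1+B_1)\,E\frac{3L}{L+S(\vartheta)}\le\frac{3(1+B_1)}{k_L}\,g(G).
$$

The second group contains $I\sim K/2$ disjoint pairs. The sum of squares of its true effects is at least half the sum of the squared differences within pairs. Truncate each squared difference at $L(L+1)$ and apply the multiplicative Chernoff bound. The sum of squares is at least $I\gamma/4$, except with probability at most $\exp[-I\gamma/\{8L(L+1)\}]$. Eventually $B+L+1\le I\gamma/8$, so Lemma 2 applies with $b=I\gamma/8$. Together these bounds give $P(T_2)\le2e^{-c\sqrt K}$, where $c>0$ depends only on $\gamma$.

Consequently,
$$
W(G)\le(\lambda+1)^2P(T_1)P(T_2)\le O\big(K^2e^{-c\sqrt K}\big)\,g(G).
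$$
Eventually this is at most $g(G)$ for all $G$ with $D(G)>\gamma$, and (8) gives $r(\delta_\varepsilon,G)\le1$ for all such $G$.

Combining this with (10), we have $\bar r(\delta_\varepsilon)\le\max\{1,\gamma+2c_K\ell+o(1)\}$. Since $\gamma$ is arbitrary, (b) follows. Choosing $\gamma<1-\limsup2c_K\ell$ proves (c). ∎

### Proof of Theorem 2

**(a)** Take $\varepsilon=v$. Condition (5) holds, $K\to\infty$ and $\limsup2c_K\ell<1$. Safety follows from Theorem 1(c).

Here $\eta\asymp K^{-1/8}$, $\eta L\to\infty$ and $\eta K\le B=O(\eta K)$. Let $G=N(\mu,\tau^2)$ and $t=\sigma^2+\tau^2$. Then $\theta_0-\bar X_J\sim N(0,u')$ with $u\le u'\le uK/J$. This variable is independent of $S(X_1,\dots,X_J)\sim t\chi^2_{J-1}$. Hence
$$r(\delta_v,G)=P(T^c)\,r_1+P(T)\,r_2,$$
where Lemmas 3 and 4 give
$$
r_1=\frac{\tau^2+3/(L+1)}{1+\tau^2},\qquad r_2\le\min\{u'+3u'^2+o(v),\ (\lambda+1)^2\}.
$$
Uniformly, $r_1\le\{1+o(1)\}r^{\rm or}(\tau)$ for $\tau^2\ge\eta/4$, and $r_2\le\{1+o(1)\}r^{\rm or}(\tau)$ for $\tau^2\le\sqrt\eta$. It remains to show that each term is negligible outside its range.

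If $\tau^2<\eta/4$, then $t\le2$, and $T^c$ requires $\chi^2_{J-1}>J-1+\eta K/(2t)$. By (7), for some $c>0$,
$$P(T^c)\le e^{-\eta^2K/(40t)}\le e^{-c(K/t)^{3/4}}=o(t/K)=o\{r^{\rm or}(\tau)\}.$$

If $\tau^2>\sqrt\eta$, then eventually $T$ requires $\chi^2_{J-1}\le(J-1)(1-\sqrt\eta/2)$. By (7),
$$P(T)\,r_2\le O(K)\,e^{-(J-1)\eta/16}=o(\sqrt\eta)=o\{r^{\rm or}(\tau)\}.$$

**(b)** The hypothesis implies $\liminf2c_K\log(1/v)>1$, along subsequences with bounded $K$ as well as those with $K\to\infty$. A subsequence of safe rules with $r_0=O(v)$ would contradict Theorem 1(a).

**(c)** Apply Theorem 1(b) and (c) with $\varepsilon=\max\{v,e^{-(1-\gamma)eK/2}\}$, for arbitrary $\gamma\in(0,1)$. This gives the required upper bound on $r^*$, and in particular $r^*\to0$. Theorem 1(a) then gives $\log(1/r^*)\le\{1+o(1)\}eK/2$. Finally, $r^*\ge v/(1+v)$, which is the risk of the best equivariant estimator of a common normal mean. ∎

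### Proof of Theorem 3

Noise can always be added to an external estimate. The optimal length is therefore nondecreasing in each $\sigma_k$, and its limit exists. For the same reason, it suffices to prove the lower bounds when all $\sigma_k=0$.

**Lower bounds.** Suppose that $\theta_1=\dots=\theta_K=\mu$ is observed exactly, and put $b=\theta_0-\mu$. The remaining data are the independent variables
$$D=X_0-\mu=b+Z_0,\qquad H=\hat\psi^U-\rho D=\psi-\rho b+\omega Z'.$$
An equivariant set then has the form $H+\mathcal A(D)$. Let $f(b)$ be its noncoverage probability and $\Lambda_0=E|\mathcal A(Z_0)|$ its congenial expected length. Put
$$f_0=f(0),\qquad f_1=\sup_{b\ne0}\{f(b)+f(-b)\}/2.$$

Apply honesty to the distributions with masses $(p,q)$ at $(0,b)$ and at $(0,-b)$. Keep only the events on which the external effects coincide, and average the two inequalities. This gives
$$F_K(f_0,f_1)\le\alpha.\tag{11}$$

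A set of length $y$ has $N(0,\omega^2)$ probability at most $2\Phi\{y/(2\omega)\}-1$, which is concave in $y$. By Jensen's inequality,
$$\Lambda_0\ge2\omega z(f_0/2)\ge2\omega z(\alpha/2).\tag{12}$$

Next compare $(\psi,b)=(0,0)$ with $(\psi,b)=(y,y/\rho)$. The two laws differ only in the mean of $D$. By the Neyman–Pearson lemma, under the first law the set contains $y$ with probability at least $\Phi[z\{f(y/\rho)\}-|y|/\rho]$. This bound is convex and decreasing in $f(y/\rho)$. Averaging over $\pm y$ and integrating, as in Pratt (1961), gives
$$\Lambda_0\ge\int\Phi\{z(f_1)-|y|/\rho\}\,dy=\rho\,\Pi(f_1).\tag{13}$$

In case (c), (11) implies $f_1\le\alpha/c_K$, and (13) gives the lower bound. In case (b), if $\Lambda_0=O(\omega)$ as $\rho\to1$, then (13) forces $f_1\to1$. By (11), $\limsup f_0\le\alpha_K$, and (12) gives the lower bound.

For necessity in (a), fix $\rho$ and take honest sets with $\Lambda_0\to2y_0$, where $y_0=\omega z(\alpha/2)$. Let $I_0=[-y_0,y_0]$, and let $\phi_\omega$ be the $N(0,\omega^2)$ density. Then
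$$
E\int_{\mathcal A(Z_0)\triangle I_0}|\phi_\omega(y)-\phi_\omega(y_0)|\,dy=(f_0-\alpha)+\phi_\omega(y_0)(\Lambda_0-2y_0)\le o(1).
$$
The integrand is positive almost everywhere. Hence $P\{\psi-H\in\mathcal A(D)\triangle I_0\}\to0$ at $b=0$ and, by absolute continuity, at every fixed $b$. Thus $f(b)\to P(|\rho b-\omega Z'|>y_0)$, which is arbitrarily close to 1 for large $|b|$. It follows that $f_1\to1$, while (12) gives $f_0\to\alpha$. Now (11) yields $F_K(\alpha,1)\le\alpha$, and Lemma 1(c) gives $(K+1)\alpha\ge1$.

**Upper bounds.** Let $0<\gamma\le f_0\le f_1$. Take an interval $H+\mathcal A(D)$ whose length is Lipschitz in $D$, with $f(0)\le f_0$ and $f(b)\le f_1$ for all $b$. The function $f$ is continuous because $\omega>0$.

If $X_1,\dots,X_K$ have range at most $\bar\sigma^{1/2}$, report this interval with $\bar X$ in place of $\mu$. Its conditional noncoverage probability is $f(\theta_0-\bar X)$. Otherwise report $\hat\psi^U\pm z(\gamma/2)$.

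With probability tending to one, all external sampling errors are at most $\bar\sigma^{1/2}$ in absolute value. Passing the range test then implies that the external effects have range at most $3\bar\sigma^{1/2}$ and that $|\bar X-\theta_1|\le2\bar\sigma^{1/2}$. Apply Lemma 1(a) with $t=3\bar\sigma^{1/2}$ and $w=\bar\sigma^{1/4}$. Uniformly in $G$, the noncoverage probability is at most
$$\gamma+F_K(f_0-\gamma,\ f_1-\gamma)+o(1).\tag{14}$$
The congenial expected length tends to $E|\mathcal A(Z_0)|$.

For (b), take the interval $H\pm\omega z(f_0/2)$, with $0<f_0<\alpha_K$ and $f_1=1$. For small $\gamma$, the limit of (14) is below $\alpha$. Letting $f_0\uparrow\alpha_K$ proves the upper bound.

If $(K+1)\alpha\ge1$, then Lemma 1(c) gives $c_K<\alpha$ and $\alpha_K=\alpha$. This proves sufficiency in (a). When the inequality is strict, the choice $\gamma=\alpha-(1-\alpha)/K$ satisfies $1-\gamma=(K+1)(\alpha-\gamma)$. The limit of (14) is then below $\alpha$ for every $f_0\in[\gamma,\alpha)$.

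For (c), fix $0<f<\alpha/c_K$ and use the enlarged Pratt interval
$$\mathcal A(D)=\big[\rho\min\{0,D-z(f)\}-\sqrt\omega,\ \ \rho\max\{0,D+z(f)\}+\sqrt\omega\,\big].$$
It satisfies the conditions above with $\gamma=f_0=2\Phi(-\omega^{-1/2})$ and $f_1=f+f_0$. The limit of (14) is $f_0+c_Kf$, which is below $\alpha$ for small $\omega$. The limiting expected length is $\rho\,\Pi(f)+2\sqrt\omega$. Let $\rho\to1$ and then $f\uparrow\alpha/c_K$. ∎

### Proof of Theorem 4

We first prove (6). Let $e_i$ be the outcome errors and put $\bar e=N_a^{-1}\sum_iA_ie_i$. Least squares algebra gives
$$
\hat\beta_a-\beta_a=\bar e-\hat{\boldsymbol\alpha}_a^\top(\hat{\boldsymbol\beta}_m-\boldsymbol\beta_m),\qquad sZ_0=\bar e+(\hat{\boldsymbol\alpha}_a-\boldsymbol\alpha_a)^\top\boldsymbol\beta_m .
$$
The residual cross-product matrix $\boldsymbol V$ of the mediator regression is Wishart with scale $\boldsymbol\Sigma_m$ and $d+p_m$ degrees of freedom. It is independent of $\hat{\boldsymbol\alpha}_a\sim N(\boldsymbol\alpha_a,\boldsymbol\Sigma_m/N_a)$. Given the mediators, the variables
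$$\bar e\sim N(0,\sigma_e^2/N_a),\qquad\hat{\boldsymbol\beta}_m-\boldsymbol\beta_m\sim N(\boldsymbol0,\sigma_e^2\boldsymbol V^{-1}),\qquad {\rm RSS}\sim\sigma_e^2\chi_d^2$$
are independent. Since $E\boldsymbol V^{-1}=\boldsymbol\Sigma_m^{-1}/(d-1)$, this gives the stated $\mathrm{MSE}(\hat\beta_a)$. It also shows that $\hat{\boldsymbol\alpha}_a^\top(\hat{\boldsymbol\beta}_m-\boldsymbol\beta_m)$ is orthogonal to the correction term in $\widehat{\rm NDE}(\delta)$.

Put $\kappa=1-R^2$ and $\hat\kappa={\rm RSS}/\{(d+2)\sigma_t^2\}$. Then $\hat\kappa$ is independent of $(\bar e,X)$, and
$$E\hat\kappa=\frac{\kappa d}{d+2},\qquad E\hat\kappa^2=\frac{\kappa^2d}{d+2},\qquad E(\bar e\mid X,\theta_0)=\kappa sZ_0.$$
The correction therefore changes the mean squared error by
$$
\frac{d}{d+2}\,\kappa^2s^2\,E\big[(\delta-X_0)^2+2Z_0(\delta-X_0)\big]=\frac{d}{d+2}\,\kappa^2s^2\{r(\delta,G)-1\}.
$$
This proves (6).

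**(a)** Condition (5) holds with $\varepsilon=1/\Gamma$. Since $\sigma_e^2/N_a=\kappa s^2$, identity (6) gives
$$\mathrm{MSE}^H\ge\kappa^2s^2\Big(\frac{p_m}{d-1}+\frac{dv}{d+2}\Big)\ge\{1-o(1)\}\frac{\kappa^2s^2}{\Gamma}.$$
By Theorem 1(b), the congenial mean squared error exceeds $\mathrm{MSE}^H$ by at most $\kappa^2s^2\,o(1/\Gamma)$. This proves the first claim. Next, $\mathrm{MSE}(\hat\beta_a)\ge\kappa^2s^2$, so (6) bounds the ratio of mean squared errors by $\max\{1,r(\delta_{1/\Gamma},G)\}$. The remaining claims follow from Theorem 1(b) and (c).

**(b)** At $\boldsymbol\alpha_a=\boldsymbol\beta_m=\boldsymbol0$, the NDE is $s\theta_0$. Identity (6) gives $\mathrm{MSE}^H=O(s^2/\Gamma)$ and $\mathrm{MSE}(\hat\beta_a)\sim s^2$. The mediators and the part of the outcome vector orthogonal to the exposure are independent of $X$ and of all the TEs, so they act only as randomization. Apply the lower bound in the proof of Theorem 1 to the estimator divided by $s$. ∎
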